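# Learning Distributions from Random Walks without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Ergün, Kumar and Rubinfeld on learning random walk distributions with hidden centers by greedy set cover. The proof replaces uniform convergence of the log-loss by one union bound, and replaces the entropy estimates by one pointwise inequality. It applies to the original algorithm, improves the error bound, and needs fewer samples. We also show that if the algorithm may be changed, the same error and time bounds follow from coupon collecting alone.

## 1 INTRODUCTION

In this paper, we revisit the *hidden centers* problem of Ergün, Kumar and Rubinfeld [3]. A random walk of length $l$ starts at one of $k$ unknown nodes in a known graph with $N$ nodes and degree at most $d$. The learner sees only the endpoints of such walks and must approximate their distribution. The main theorem of [3] (Theorem 7 there) states that a greedy set cover algorithm achieves Kullback-Leibler divergence at most $\rho+\epsilon$, for an explicit quantity $\rho$, in time polynomial in $k$, $d^l$, $\lg N$, $1/\epsilon$ and $\lg(1/\delta)$.

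The proof in [3], which is the only one we know of, splits the divergence into a cross-entropy and an entropy. It bounds the entropy by a sum over the support of the target, and it bounds the empirical log-loss of the hypothesis. It then passes from empirical to expected log-loss by Haussler's uniform convergence theorem [5].

We observe that the log-loss never has to be estimated. At *every* node reachable from the chosen centers, whether sampled or not, the logarithm of the ratio of target probability to hypothesis probability is already at most $\rho$. The sample only has to certify that the other nodes carry little mass. For this it is enough that $m$ samples all avoid a set of mass $\eta$ with probability $(1-\eta)^m$.

The resulting proof uses no concentration inequality and quotes no outside result. It also improves the sample size from

$$O\left(\frac{k^2\lg^6N}{\epsilon^4}+\frac{\lg^2N}{\epsilon^2}\lg\frac2\delta\right)
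\qquad\text{to}\qquad
O\left(\frac{k^2\lg^4N}{\epsilon^2}+\frac{\lg N}{\epsilon}\lg\frac1\delta\right).$$

One point in the original statement needs care. The class in [3] bounds only the outdegree, but the algorithm searches backwards from the samples, so its running time implicitly requires a bound on the indegree as well. Our error analysis in Section 4 does not use such a bound. In Section 5 we remove it from the running time too, by means of a learner that never looks at the graph.

### 1.1 EARLIER WORK

**Set Cover for Distributions.** The algorithm of Section 4 is that of [3], which builds on an algorithm of Kearns *et al.* [7] for mixtures of Hamming balls. The elementary bounds in Fact 2, and the resulting lower bound on the hypothesis at the sample points, also appear in [3].

**Occam's Razor.** Our tools are classical. The analysis of greedy set cover goes back to Johnson [6] and Lovász [8]. The union bound is the Occam argument of Blumer, Ehrenfeucht, Haussler and Warmuth [1]. Haussler [4] combined greedy covering with this kind of reasoning to learn conjunctions. Our contribution is to apply the argument to the set of covered nodes instead of the log-loss, and to show that this gives the whole theorem.

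**Missing Mass.** It is a familiar idea that the divergence of a smoothed estimator is governed by the mass it underestimates. Mourtada [10] gives sharp results of this kind for sparse distributions. Those results concern estimators built from node frequencies, whose sample size grows with the effective support. The sample size in Section 4 does not depend on $d^l$.

## 2 PRELIMINARIES

We write $\lg$ for the logarithm to base 2. For distributions $D_1,D_2$ on a finite set, let

$$\mathrm{KL}(D_1\|D_2)=\sum_{x:\,D_1(x)>0}D_1(x)\lg\frac{D_1(x)}{D_2(x)},
\qquad
L_1(D_1,D_2)=\sum_x|D_1(x)-D_2(x)|.$$

Following [7], a *generator* for a distribution draws samples from it, and an *evaluator* computes the probability of a given point. Throughout, $\epsilon>0$ and $0<\delta<1$.

**Definition 1** *A $\gamma$-learning algorithm for a class of distributions receives independent samples from any target $D_T$ in the class. It returns a generator and an evaluator for a distribution $D$ such that $\mathrm{KL}(D_T\|D)\le\gamma$ with probability at least $1-\delta$.*

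In running times, an arithmetic operation, an operation on a node label, and a uniform random choice each count as one step.

## 3 THE RANDOM WALK MODEL

Let $G=(V,E)$ be a directed graph on $N\ge2$ nodes, all of whose outdegrees lie between 1 and $d$. Each step of a walk follows a uniformly chosen outgoing edge. Let $p_y(x)$ be the probability that a walk of length $l$ from $y$ ends at $x$, and let $\beta\le1$ satisfy $p_y(x)\le\beta^l$ for all $x,y$.

We say that $y$ *covers* $x$ if $p_y(x)>0$. For a nonempty set $S\subseteq V$, let $B(S)$ be the set of nodes covered by some member of $S$, and let

$$D_S=\frac1{|S|}\sum_{y\in S}p_y .$$

Thus $B(S)$ is the support of $D_S$. The class $\mathcal C_N^{\beta,l,k,d}$ consists of the targets $D_T=D_K$, where $K$ is an unknown set of $k$ *centers*.

Every walk of length $l$ has probability at least $d^{-l}$, so every nonzero $p_y(x)$ lies between $d^{-l}$ and $\beta^l$. This gives the following.

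**Fact 2** *We have $(\beta d)^l\ge1$, and for every nonempty $S\subseteq V$ and every $x\in B(S)$,*

$$\frac1{|S|\,d^l}\le D_S(x)\le\beta^l .$$

## 4 HIDDEN CENTERS VIA SET COVER

In this section we analyze the algorithm of [3], without modification.

**Algorithm.** Draw a sample $X$ of $m$ points. List as candidates all nodes that cover a point of $X$. Starting from $C=\emptyset$, repeatedly add to $C$ a candidate that covers the most sample points not yet covered, until $X\subseteq B(C)$. Set $D_H=D_C$ and return

$$D_{H'}(x)=\left(1-\frac1N\right)D_H(x)+\frac1{N^2}.$$

Let

$$a=\left(1-\frac1N\right)\frac1{d^lk\lg m}+\frac1{N^2}=\frac{N^2-N+d^lk\lg m}{N^2d^lk\lg m},$$

and define

$$\rho=\lg\frac1a-\frac{l}{(\beta d)^lk}\lg\frac1\beta,
\qquad
\rho^*=\lg\frac1a-l\lg\frac1\beta=\lg\frac{\beta^l}{a}.$$

Here $\rho$ is the error term of [3]. Since $(\beta d)^lk\ge1$, we have $\rho^*\le\rho$.

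**Theorem 3** *For every sample size*

$$m\ \ge\ \max\left\{16,\ \frac{16k^2\lg^4N}{\epsilon^2},\ \frac{4\lg N}{\epsilon}\lg\frac1\delta\right\}\tag{1}$$

*and every target $D_T\in\mathcal C_N^{\beta,l,k,d}$, with probability at least $1-\delta$,*

$$\mathrm{KL}(D_T\|D_{H'})\le\rho^*+\epsilon\le\rho+\epsilon .$$

**Proof.** Put $\eta=\epsilon/(2\lg N)$ and $s=\lfloor k\lg m\rfloor$.

*The cover is small.* The $k$ true centers cover $X$, so each greedy step covers at least a $1/k$ fraction of the remaining sample points. Some point remains before the last step, so $1\le me^{-(|C|-1)/k}$. As $m\ge16$, this gives $|C|\le1+k\ln m\le k\lg m$. Hence $|C|\le s$.

*The cover misses little mass.* Call a set $S$ *bad* if $D_T(V\setminus B(S))>\eta$. A fixed bad set covers all of $X$ with probability at most $e^{-\eta m}$. There are at most $N^s$ nonempty sets of at most $s$ nodes, since each can be listed as an $s$-tuple with repetitions. Therefore

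$$\Pr[C\text{ is bad}]\le N^se^{-\eta m}\le2^{\,k\lg N\lg m-\eta m}\le\delta .$$

The last step holds because (1) gives both $\eta m/2\ge k(\lg N)\sqrt m\ge k\lg N\lg m$ and $\eta m/2\ge\lg(1/\delta)$.

*The ratio is small on the cover.* By Fact 2, $D_T\le\beta^l$ everywhere and $D_{H'}\ge a$ on $B(C)$. Outside $B(C)$ we have $D_{H'}=1/N^2\ge a/N^2$, since $a\le1$. So $\lg(D_T/D_{H'})$ is at most $\rho^*$ on $B(C)$ and at most $\rho^*+2\lg N$ elsewhere. Averaging over $D_T$,

$$\mathrm{KL}(D_T\|D_{H'})\le\rho^*+2\lg N\cdot D_T(V\setminus B(C)).\tag{2}$$

Unless $C$ is bad, the right side is at most $\rho^*+\epsilon$. □

**Sample Size.** The sample size in [3] is a sufficiently large constant multiple of

$$M=\frac{k^2\lg^6N}{\epsilon^4}+\frac{\lg^2N}{\epsilon^2}\lg\frac2\delta .$$

If $\epsilon\le2\lg N$, then every $m\ge64M$ satisfies (1). If $\epsilon>2\lg N$, then (2) gives the conclusion with certainty for any $m\ge16$. So Theorem 3 applies at the original sample size, with the original value of $\rho$.

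The second term of $M$ is printed in [3] with $\lg^2n$, where $n$ is the length of a node label. We read it as $\lg^2N$, since the loss there ranges over $[0,2\lg N]$. The reading does not affect the polynomial time bound, because the first term already contains a power of $\lg N$.

**Running Time.** Suppose that the edges into and out of a node can be listed, and that indegrees are also at most $d$. A backward search of depth $l$ from each sample point finds all the candidates, and the sample points that each covers, in $O(mld^l)$ steps. There are at most $md^l$ candidates and at most $m$ greedy rounds.

The generator outputs a uniform node with probability $1/N$, and otherwise walks $l$ steps from a uniform member of $C$. The evaluator sums over the at most $|C|d^l$ walks from $C$. All of this takes time polynomial in $m$, $l$ and $d^l$. Outside the deterministic case $d=1$ we have $l\le d^l$, so for $m=O(M)$ the time is polynomial in $Md^l$. Together with Theorem 3, this proves Theorems 7 and 8 of [3].

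Some assumption on incoming edges is necessary for this algorithm. If every node has a single outgoing edge, leading to the same node, then the candidate list contains all $N$ nodes.

The $L_1$ bound of [3, Corollary 9] also follows.

**Corollary 4** *Under (1), with probability at least $1-\delta$,*

$$L_1(D_T,D_H)\le\frac2N+\sqrt{(2\ln2)(\rho^*+\epsilon)}.$$

**Proof.** We have $L_1(D_H,D_{H'})=\frac1N\sum_x|D_H(x)-1/N|\le2/N$. Pinsker's inequality [2] states that $L_1(D_1,D_2)^2\le(2\ln2)\,\mathrm{KL}(D_1\|D_2)$. Apply it to $D_T$ and $D_{H'}$, and use Theorem 3 and the triangle inequality. □

## 5 HIDDEN CENTERS VIA COUPON COLLECTING

The set cover algorithm uses few samples and returns few centers. If one asks only for the error and time bounds, the sample size may be polynomial in $kd^l$, and the learner can simply wait until it has seen the whole support. This needs no access to the graph and no assumption on indegrees, and it works for all $d\ge1$.

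**Algorithm.** Draw $t=\lceil kd^l\ln(kd^l/\delta)\rceil$ samples. Return the uniform distribution $U$ on the distinct nodes seen.

**Theorem 5** *Let $\rho^*\le\rho$ be defined as in Section 4 using any $m\ge2$. The algorithm above is a $\rho^*$-learning algorithm for $\mathcal C_N^{\beta,l,k,d}$, and it runs in time polynomial in $kd^l$ and $\lg(1/\delta)$.*

**Proof.** Let $R$ be the support of $D_T$. By Fact 2, each node of $R$ has mass at least $1/(kd^l)$, so $|R|\le kd^l$. The sample therefore misses some node of $R$ with probability at most $kd^le^{-t/(kd^l)}\le\delta$. Otherwise $U$ is uniform on $R$.

The number $a$ is a weighted average of $1/(d^lk\lg m)$ and $1/N$, both of which are at most $1/|R|$. Hence $U\ge a$ on $R$, and $\mathrm{KL}(D_T\|U)\le\lg(\beta^l/a)=\rho^*$. The list of nodes seen serves as both generator and evaluator. □

Finally, keeping the frequencies removes the term $\rho$ altogether, within the same polynomial time bound.

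**Theorem 6** *Let $\epsilon\le1$, and let $\hat D$ be the empirical distribution of $t\ge8kd^l\epsilon^{-2}\ln(kd^l/\delta)$ samples from $D_T\in\mathcal C_N^{\beta,l,k,d}$. Then $\mathrm{KL}(D_T\|\hat D)\le\epsilon$ with probability at least $1-\delta$.*

**Proof.** The Chernoff bound [9] states that a binomial variable $Z$ with mean $\mu$ satisfies $\Pr[Z<(1-\gamma)\mu]\le e^{-\gamma^2\mu/2}$ for $0<\gamma\le1$. Apply it with $\gamma=\epsilon/2$ to the count of each $x\in R$, whose mean is at least $t/(kd^l)$. By a union bound, with probability at least $1-\delta$, every $x\in R$ satisfies

$$\hat D(x)\ge(1-\epsilon/2)D_T(x)\ge2^{-\epsilon}D_T(x).$$

Then $\lg(D_T/\hat D)\le\epsilon$ throughout $R$. □
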